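\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\title{Almost sure convergence and exact rate of stochastic $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online and mini-batch $k$-means with their original, count-based learning rate. On every finite dataset, the clustering almost surely becomes constant and the centroids converge to a local minimizer of the $k$-means cost. Outside an event of arbitrarily small probability, the expected excess cost is $O(\frac1t)$, and we compute its leading constant. This proves a conjecture of Tang and Monteleoni. The same argument covers their flat learning rate, where it removes their assumptions on the data and lowers the required step size to its sharp worst-case threshold. We then ask whether the exceptional event can be dropped for the count-based rate. For almost every dataset it can. In general it cannot: for every $\epsilon>0$ there is an instance with expected excess cost $\Omega(t^{-\epsilon})$.
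\end{abstract}

\section{Introduction}
Online $k$-means \cite{macqueen,BB} and mini-batch $k$-means \cite{sculley} replace the full pass over the data in Lloyd's algorithm by a few random draws. Each drawn point pulls its nearest centroid towards itself. In the original algorithms the step is chosen so that a centroid is the average of all points it has received. As in \cite{TM16}, we call this the \emph{BBS rate}.

Tang and Monteleoni \cite{TM16,TM17} obtained an $O(\frac1t)$ rate after replacing the BBS rate by the \emph{flat rate} $\frac{c'}{t_o+t}$. They assume that no stationary point of Lloyd's algorithm has a data point on a cell boundary. Their bound is conditional on an event of probability $1-\delta$, and it needs $c'$ and $t_o$ to be large in terms of $\delta$ and of a geometric margin of the dataset. In \cite{TM17} they conjecture that the BBS rate also gives $O(\frac1t)$ convergence. Three questions remain. Is the conjecture true? Are the assumptions on the data needed? Does the rate hold without conditioning?

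We answer all three. Theorem~\ref{thm:main} proves the conjecture, in the conditional form that \cite{TM16,TM17} use, for every dataset. It treats the flat rate as well, gives convergence to a local minimizer with probability one, and identifies the constant in front of $\frac1t$. For the BBS rate, Theorem~\ref{thm:generic} removes the conditioning on almost every dataset, and Theorem~\ref{thm:lower} shows that no unconditional polynomial rate holds for all instances.

The main obstacle is that a centroid may lose all its points and regain some much later. Under the BBS rate it then takes far larger steps than the others. Our key observation is that these large steps can be used: a bounded number of well-chosen draws lowers the cost by more than the noise of that centroid is likely to restore.

\paragraph{Notation}
The dataset $X$ is a multiset of $n$ points in $\mathbb R^d$, and $\mu(Y)$ is the mean of $Y\subseteq X$. The finite set $\M$ consists of the means of all nonempty $Y\subseteq X$, so it contains the data points. The least distance between distinct elements of $\M$ is $\rho_0$, with $\rho_0=1$ if $|\M|=1$. A clustering $B=(B_1,\dots,B_k)$ is a labelled partition of $X$ into possibly empty parts. For centroids $C=(c_1,\dots,c_k)$,
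\[
\phi(C,B):=\sum_r\sum_{x\in B_r}\|x-c_r\|^2=\phi_B+g(C,B),\qquad
g(C,B):=\sum_{r:B_r\neq\emptyset}|B_r|\,\|c_r-\mu(B_r)\|^2,
\]
where $\phi_B$ does not depend on $C$. We call the finitely many numbers $\phi_B$ \emph{levels}. The $k$-means cost is $\phi(C):=\min_B\phi(C,B)$. The letter $K$ denotes a positive constant that may change from line to line. It depends only on the instance and on the parameters fixed in the proof at hand.

\section{A framework for tracking centroids on their own clocks}\label{sec:framework}
Let $V_r(C)$ be the set of points of $\mathbb R^d$ whose nearest centroid is $c_r$, with ties given to the lowest index. These cells are convex and partition $\mathbb R^d$. They induce a clustering $A(C)$ of $X$.

\begin{defn}[Tie-free stationary point]
$C$ is a tie-free stationary point if every $x\in X$ has a unique nearest centroid and $g(C,A(C))=0$.
\end{defn}

Near such a point, $\phi=\phi_A+g(\cdot,A)$ with $A=A(C)$. Hence it is a local minimizer of $\phi$. As in \cite{TM16}, some of its clusters may be empty.

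\subsection{Stochastic $k$-means}
The input is $X$, a batch size $m\ge1$, and $k$ distinct seeds $C^0$. For random seeding, condition on the seeds. Write $A^t:=A(C^t)$, $n_r^t:=|A_r^t|$, $\phi^t:=\phi(C^t)$ and $g^t:=g(C^t,A^t)$.

\medskip\noindent\textbf{Algorithm 1.} For $t=0,1,2,\dots$:
\begin{enumerate}
\item Draw $m$ points of $X$ independently and uniformly. Let $\hat n_r^t$ be the number of them in $A_r^t$, and let $\hat c_r^t$ be their mean.
\item If $\hat n_r^t=0$, put $\eta_r^t:=0$ and $c_r^{t+1}:=c_r^t$. Otherwise put $c_r^{t+1}:=c_r^t+\eta_r^t(\hat c_r^t-c_r^t)$, where
\[
\eta_r^t:=\frac{\hat n_r^t}{N_r^t+\hat n_r^t},\quad N_r^t:=\sum_{i<t}\hat n_r^i\quad\text{(BBS rate)},
\qquad\text{or}\qquad
\eta_r^t:=\frac{c'}{t_o+t+1}\quad\text{(flat rate)}.
\]
\end{enumerate}
For the flat rate we take $t_o\ge\max\{0,c'-1\}$, so that $\eta_r^t\le1$. Let $F_t$ be generated by the first $t$ batches. All centroids stay in the convex hull of $X\cup C^0$, whose diameter we call $D$. They also stay distinct, because $c_r^{t+1}\in V_r(C^t)$ by convexity.

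Centroid $r$ is \emph{active} at time $t$ if $A_r^t\ne\emptyset$, and $\ell_r^t$ is the number of its active times before $t$. Its \emph{clock} is $w_r^t:=1+N_r^t$ for the BBS rate and $w_r^t:=1+t$ for the flat rate. In both cases $w_r^t\le1+mt$, and there are constants $0<a\le b$ such that
\begin{equation}\label{eq:steps}
\frac a{w_r^t}\le\eta_r^t\le\frac b{w_r^t}\ \text{ if }\hat n_r^t>0,
\qquad\qquad \sum_{i\ge t}(\eta_r^i)^2\le\frac{2b^2}{w_r^t}.
\end{equation}
The second bound holds because each update advances the clock by at least one.

Put $\delta_r^t:=c_r^{t+1}-c_r^t$ and $h_r^t:=\E[\eta_r^t|F_t]$. Put $e_r^t:=\mu(A_r^t)-c_r^t$ if $r$ is active, and $e_r^t:=0$ otherwise. Expanding the squares gives
\begin{equation}\label{eq:descent}
\phi^{t+1}\le\phi(C^{t+1},A^t)=\phi^t+\sum_r\zeta_r^t,
\qquad \zeta_r^t:=n_r^t\big(\|\delta_r^t\|^2-2\langle\delta_r^t,e_r^t\rangle\big).
\end{equation}
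We measure the expected progress of centroid $r$ by $q_r^t:=n_r^th_r^t\|e_r^t\|^2$. By \eqref{eq:steps}, $q_r^t\ge a\|e_r^t\|^2/(nw_r^t)$.

The run \emph{frozen at time $s$} starts from the state at time $s$ and uses the same draws, but assigns points according to $A^s$ forever. We write $\tilde C^t$ for its centroids and $\tilde g^t:=g(\tilde C^t,A^s)$. Its centroids equal the true ones up to and including the first time $t>s$ with $A^t\ne A^s$. Finally, let
\[
T:=\inf\{s:A^t=A^s\text{ for all }t\ge s\}.
\]

\section{Main results}
Let $Y_j$ be binomial with parameters $m$ and $j/n$. Put $p(j):=\Pr(Y_j>0)=1-(1-j/n)^m$ and $\pi(j):=\E[Y_j^{-1};Y_j>0]$. The BBS rate needs no assumption. The flat rate needs the following one.

\paragraph{(F)} $2c'p(n_0)>1$, where $n_0$ is a deterministic lower bound on the sizes of the nonempty clusters in the run. One may always take $n_0=1$.

\medskip
For a clustering $A$, let $n_r:=|A_r|$ and $\sigma_r^2:=n_r^{-1}\sum_{x\in A_r}\|x-\mu(A_r)\|^2$. Summing over nonempty clusters, define
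\[
\Gamma(A):=\frac nm\sum_r\sigma_r^2\quad\text{(BBS rate)},\qquad
\Gamma(A):=\sum_r\frac{(c')^2\pi(n_r)}{2c'p(n_r)-1}\,n_r\sigma_r^2\quad\text{(flat rate)}.
\]

\begin{thm}\label{thm:main}
Run Algorithm 1 on any dataset, from any distinct seeds and with any batch size. Use the BBS rate, or a flat rate satisfying (F).
\begin{enumerate}
\item[(a)] Almost surely $T<\infty$, and $C^t$ converges to a tie-free stationary point $C^\infty$ whose clustering is $A^\infty:=A^T$.
\item[(b)] Let $\phi^\infty:=\phi(C^\infty)$. For every $s$ and every event $G\subseteq\{T\le s\}$,
\[
\lim_{t\to\infty}t\,\E\big[(\phi^t-\phi^\infty)\one_G\big]=\E\big[\Gamma(A^\infty)\one_G\big].
\]
\end{enumerate}
\end{thm}

Given $\delta>0$, choose $s$ with $\Pr(T\le s)\ge1-\delta$ and put $G(A):=\{T\le s,\,A^\infty=A\}$. These events have total probability at least $1-\delta$. Each one of positive probability satisfies
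\[
\E[\phi^t-\phi_A\mid G(A)]=\frac{\Gamma(A)+o(1)}t.
\]
This contains the conclusion of Theorem~1 in \cite{TM16,TM17}. Here $\delta$ plays no role in the choice of parameters.

\paragraph{The role of the parameters}
For the BBS rate, the leading term of the excess cost per data point is at most $k\operatorname{diam}(X)^2/(mt)$, whatever $n$ is. No flat rate has a smaller constant at the same clustering, because $(c')^2/(2c'p-1)\ge p^{-2}$ and, by Cauchy--Schwarz, $\pi(j)\ge p(j)^2n/(mj)$.

The threshold in (F) cannot be lowered. Let $X$ consist of $n-1$ copies of $0$ and one copy of $1$, take seeds $0$ and $0.9$, and let $t_o\ge c'$. Then $\phi^\infty=0$ and $\phi^t=0.01\prod_{i<t}(1-\eta_2^i)^2$, which is almost surely of exact order $t^{-2c'p(1)}$.

\medskip
To remove the event $G$ we need a tail bound for $T$. We obtain one under two conditions that exclude numerical coincidences.

\paragraph{(G1)} Different nonempty subsets of $X$ have different means. In particular, $X$ has no repeated points.

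\paragraph{(G2)} There are $\gamma,\kappa>0$ with the following property. Let $x\in X$, $\mu\in\M$ and $N\ge1$. Let $c\ne\mu$ be a seed or an average of at most $N$ data points, repetitions allowed. Then $\big|\|x-\mu\|^2-\|x-c\|^2\big|\ge\gamma N^{-\kappa}$.

\medskip
Both conditions hold for Lebesgue-almost every $X\in(\mathbb R^d)^n$ if the seeds are fixed in advance or are averages of data points (Lemma~\ref{lm:ae}). This includes uniform seeding and \texttt{k-means++}.

\begin{thm}\label{thm:generic}
Assume (G1) and (G2), and use the BBS rate with any batch size. There is $\alpha>0$ such that $\Pr(T>t)\le\exp(-t^\alpha)$ for all large $t$. Moreover,
\[
\E|\phi^t-\phi^\infty|=\frac{\E\,\Gamma(A^\infty)+o(1)}t,
\]
and the same formula holds without the absolute value.
\end{thm}

Some assumption is necessary here, even if one asks only for a polynomial rate.

\begin{thm}\label{thm:lower}
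For every $\epsilon>0$ there are a dataset and distinct seeds for which Algorithm 1, with $m=1$ and the BBS rate, satisfies $\phi^\infty=0$ almost surely and $\E\phi^t\ge t^{-\epsilon}$ for all large $t$.
\end{thm}

Our rates are asymptotic. The exponent $\alpha$ and the time at which the $\frac1t$ regime begins depend on the instance, and we claim no polynomial bound on that time. The instances of Theorem~\ref{thm:lower} have repeated points and seeds outside the convex hull of the data.

\subsection{Related work and proof outline}
The closest results are those of \cite{TM16,TM17}. From them we take the descent inequality \eqref{eq:descent} and the use of the finite set of clusterings to organize the trajectory. For data with a density, MacQueen \cite{macqueen} proved that the cost of the online algorithm converges almost surely. So, Mahajan and Dasgupta \cite{SMD}, also for densities, proved convergence to the set of stationary points for a class of adaptive learning rates. They give no rate, and they leave the BBS rate open. Schwartzman \cite{schwartzman} bounds the termination time of a large-batch variant with a different learning rate, without proving convergence to a local minimum. For batch $k$-means, \cite{PJL} gives an $O(\frac1t)$ bound on a Frank--Wolfe gap, and \cite{LMT} shows that a tie can stop the algorithm at a point that is not locally optimal. By Theorem~\ref{thm:main}, the stochastic algorithm almost surely avoids such points.

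To exclude unstable limits we combine a fixed probability of escape with a zero--one law, a strategy familiar from Pemantle \cite{pemantle}. The nonsmooth versions of his theorem in \cite{BHS,DDJ} give convergence to local minimizers for generic weakly convex or subdifferentially regular functions, and this can fail without regularity \cite{li}. The $k$-means cost is in general not regular at a tie, so we argue directly.

\paragraph{Descent and convergence}
The first lemma says that centroids whose clocks are at least $w$ can raise the cost by only about $1/w$ over the entire future.

\begin{lm}\label{lm:descent}
There is a constant $K_1$ with the following property. Let $\tau$ be a stopping time and $w,z>0$. Let $I_r^t\in\{0,1\}$ be $F_t$-measurable, with $I_r^t=0$ whenever $w_r^t<w$. Then, on $\{\tau<\infty\}$,
\[
\Pr\Big(\sup_{t'\ge\tau}\sum_{\tau\le t<t'}\sum_rI_r^t(\zeta_r^t+q_r^t)>\frac{K_1(1+z)}w\ \Big|\ F_\tau\Big)\le e^{-z}.
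\]
The same holds for a frozen run.
\end{lm}

\begin{lm}\label{lm:converge}
Almost surely, $\sum_t\sum_r\|e_r^t\|^2/w_r^t<\infty$, the centroids converge to some $C^\infty$, and $\phi^\infty=\phi(C^\infty)$ is a level. The clock of every centroid that is active infinitely often tends to infinity.
\end{lm}

\paragraph{Escape from a level}
Fix a rational $R\in(0,\rho_0)$ and put $\rho:=R/(2n)$. Call $R$ \emph{admissible} if it is smaller than every nonzero distance $\|c_r^\infty-\mu\|$ with $\mu\in\M$. Some $R$ is always admissible. For such an $R$ and all large $t$, each distance $\|c_r^t-\mu\|$ is either at most $\rho$ or at least $R$.

Centroid $r$ is \emph{quiet} in $(C,B)$ if every point of $B_r$ is within $\rho$ of $c_r$, and \emph{loud} otherwise. When we say ``at time $t$'' we mean in $(C^t,A^t)$. The cluster of a quiet centroid is empty or consists of copies of one point. Therefore $\zeta_r^t\le0$ if $r$ is quiet at time $t$.

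\begin{defn}[Exposed time]\label{def:exposed}
Let $v$ be a level and $\Lambda\ge1$. Time $t$ is $(v,R,\Lambda)$-exposed if there are a clustering $B$, an index $s$ and a point $y\in A_s^t\setminus B_s$ such that:
\begin{enumerate}
\item[(i)] $\|y-c_s^t\|\ge R$, and either $B_s=\emptyset$ or $\|c_s^t-\mu(B_s)\|\le\rho$;
\item[(ii)] every centroid with clock below $w_s^t/\Lambda$ is quiet in $(C^t,B)$;
\item[(iii)] $\phi(C^t,B)\le v+\Lambda/w_s^t$.
\end{enumerate}
\end{defn}

At such a time, repeated draws of $y$ push the cost below $v$. A centroid with a much smaller clock might undo this gain. To do so it must become loud, which creates a new exposed time, and this can repeat at most $k$ times.

\begin{lm}\label{lm:escape}
Fix $v,R,\Lambda$. Almost surely on the event that $\phi^\infty=v$ and $R$ is admissible, only finitely many times are $(v,R,\Lambda)$-exposed.
\end{lm}

\paragraph{Approach to a level}
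Lemma~\ref{lm:escape} is useful only if the run comes very close to its final level.

\begin{defn}[Tight time]
Time $t$ is $\Lambda$-tight if $g^t\le\Lambda/t$ and every active centroid has clock at least $t/\Lambda$.
\end{defn}

\begin{lm}\label{lm:tight}
In the setting of Theorem~\ref{thm:main}, there is almost surely an integer $\Lambda$ such that infinitely many times are $\Lambda$-tight.
\end{lm}

\paragraph{Proof idea of Theorem~\ref{thm:main}}
At a tight time, consider the limit of the frozen run. If it is within $O(t^{-1/2})$ of a tie, ordinary fluctuations change the clustering before time $2t$ with fixed probability. That produces an exposed time, so it can occur only finitely often. At each remaining tight time, the clustering is final with probability at least $\frac12$.

\paragraph{Proof idea of Theorem~\ref{thm:generic}}
The total progress of centroids with large clocks is bounded. Hence there is a long window with almost no progress. In this window each centroid either settles at the mean of a fixed cluster or receives few points. By (G2), centroids of the second kind are too far from a tie to become active again.

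\paragraph{Proof idea of Theorem~\ref{thm:lower}}
We build a chain of exact ties that must be broken in order. The first survives until time $s$ with probability at least of order $s^{-\beta}$. A tie broken at time $\tau$ leaves a bias in the running average, and this bias protects the next tie until time $\tau^{3/2}$.

\section*{Appendix A: descent and convergence}

\begin{proof}[Proof of Lemma~\ref{lm:descent}]
Given $F_t$ and $\hat n_r^t$, the points drawn in $A_r^t$ are uniform on $A_r^t$. Hence $\E[\delta_r^t|F_t]=h_r^te_r^t$, and
\[
\zeta_r^t+q_r^t=n_r^t\|\delta_r^t\|^2+\xi_r^t-q_r^t,\qquad
\xi_r^t:=-2n_r^t\langle\delta_r^t-h_r^te_r^t,e_r^t\rangle,\qquad\E[\xi_r^t|F_t]=0.
\]
By \eqref{eq:steps}, $\sum_{t,r}I_r^tn_r^t\|\delta_r^t\|^2\le K/w$ and $\E[\|\delta_r^t\|^2|F_t]\le D^2bh_r^t/w_r^t$. So $\xi^t:=\sum_rI_r^t\xi_r^t$ and $q^t:=\sum_rI_r^tq_r^t$ satisfy $|\xi^t|\le K/w$ and $\E[(\xi^t)^2|F_t]\le Kq^t/w$.

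Put $\lambda:=w/K$ with this $K$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E[e^{\lambda\xi^t}|F_t]\le e^{\lambda q^t}$. Thus $\exp(\lambda\sum_{\tau\le t<t'}(\xi^t-q^t))$ is a nonnegative supermartingale started at $1$. It ever exceeds $e^z$ with probability at most $e^{-z}$. Nothing here uses the rule that chooses $A^t$, so the proof applies to frozen runs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:converge}]
By \eqref{eq:descent}, $\sum_{t<t'}\sum_r\zeta_r^t\ge-\phi^0$. Lemma~\ref{lm:descent} with $w=1$ therefore gives $\sum_{t,r}q_r^t<\infty$ almost surely. This is the first claim.

By \eqref{eq:steps}, $\delta_r^t\to0$ and the martingale $\sum_t(\delta_r^t-h_r^te_r^t)$ converges. Fix $0<\epsilon<\rho_0/5$ and let $U$ be the $\epsilon$-neighbourhood of $\M$. If $c_r^t\notin U$, then $h_r^t\|e_r^t\|\le q_r^t/\epsilon$, and these bounds are summable. So from some time on, each step of $c_r$ is shorter than $\epsilon$, and so is its displacement over any interval spent outside $U$. After that time, either $c_r$ never visits $U$, or it comes within $\epsilon$ of some $\mu\in\M$ and then stays within $3\epsilon$ of $\mu$. As $\epsilon$ is arbitrary, $c_r^t$ converges.

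Since $w_r^t\le1+mt$, the first claim gives $\liminf g^t=0$. As $\phi^t-g^t$ is always a level, so is $\phi^\infty$. Finally, an active centroid is updated with conditional probability at least $1/n$. The last claim follows from the conditional Borel--Cantelli lemma.
\end{proof}

\section*{Appendix B: proofs leading to Theorem~\ref{thm:main}}
We repeatedly use L\'evy's zero--one law: $\Pr(E|F_t)\to\one_E$ almost surely, for every event $E$ determined by the run.

\subsection*{B.1\quad Escape from a level}
\begin{proof}[Proof of Lemma~\ref{lm:escape}]
Choose an integer $J$ with $aJR^2/8\ge\Lambda+2K_1\Lambda+1$. Put $w_0:=\max\{mJ,2nbJ\}$ and $p_0:=n^{-mJ}/2$. Fix $t_1$. Let $E$ be the event that $\phi^\infty=v$ and that, for all $t\ge t_1$,
\begin{equation}\label{eq:E}
\text{no distance $\|x-c_r^t\|$, $x\in X$, lies in $(\rho,R)$, and all active centroids have clock at least $w_0$.}
\end{equation}
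By Lemma~\ref{lm:converge}, the event in the statement is almost surely covered by these events as $t_1$ varies. We prove the following claim by induction on $j$.

\smallskip\noindent\emph{Claim. Suppose $t\ge t_1$ is exposed, with witnesses $B,s,y$, and at most $j$ centroids have clock below $w_s^t/\Lambda$. Then $\Pr(E^c|F_t)\ge p_0^{j+1}$.}
\smallskip

The claim with $j=k$ and L\'evy's law prove the lemma. To prove the claim we may assume \eqref{eq:E} at time $t$, so that $w:=w_s^t\ge w_0$.

\emph{Step 1: lowering the cost.} With probability at least $n^{-mJ}$, the next $J$ batches consist only of $y$. Suppose they do, and put $t':=t+J$. Only $c_s$ moves, and $y$ stays in its cell. Its total displacement is $\theta(y-c_s^t)$, where $1-\theta=\prod_{t\le i<t'}(1-\eta_s^i)$ and $a/(2w)\le\eta_s^i\le b/w$. Hence
\[
\frac{aJ}{4w}\le\theta\le\frac1{2n}.
\]
Let $B'$ be $B$ with $y$ moved to cluster $s$. Then $\phi(C^t,B')\le\phi(C^t,B)$, since $y\in A_s^t$. By (i), the vector $\sum_{x\in B_s'}(x-c_s^t)$ is within $n\rho=R/2$ of $y-c_s^t$. Therefore
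\[
\phi(C^{t'},B')-\phi(C^t,B')\le(-2\theta+\theta+n\theta^2)\|y-c_s^t\|^2\le-\theta R^2/2.
\]
With (iii) and the choice of $J$, this gives
\begin{equation}\label{eq:drop}
\phi^{t'}\le\phi(C^{t'},B')\le v-(2K_1\Lambda+1)/w.
\end{equation}

\emph{Step 2: staying below $v$.} Let $\sigma\ge t'$ be the first time at which a centroid with clock below $w/\Lambda$ is loud. Before $\sigma$, such centroids have $\zeta_r^i\le0$. Apply Lemma~\ref{lm:descent} to the others, with threshold $w/\Lambda$ and $z=1$. By \eqref{eq:descent} and \eqref{eq:drop}, with conditional probability at least $\frac12$,
\begin{equation}\label{eq:below}
\phi(C^{i+1},A^i)\le v-1/w\qquad\text{for all }t'\le i<\sigma.
\end{equation}
This event belongs to $F_\sigma$. If it holds and $\sigma=\infty$, then $\phi^\infty<v$ and $E$ fails. This settles the case $j=0$, in which $\sigma=\infty$ always.

\emph{Step 3: a new exposed time.} Suppose that \eqref{eq:below} holds and $\sigma<\infty$. We may assume \eqref{eq:E} at time $\sigma$, since otherwise $E$ fails. Put $B'':=B'$ if $\sigma=t'$, and $B'':=A^{\sigma-1}$ otherwise. Then $\phi(C^\sigma,B'')\le v$.

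Every centroid whose clock at time $\sigma$ is below $w/\Lambda$ is quiet in $(C^\sigma,B'')$. If $\sigma=t'$, this follows from (ii), because such a centroid has neither moved nor gained a point. If $\sigma>t'$, it was quiet at time $\sigma-1$ and can only have moved towards the single location in its cluster.

One such centroid $s'$ is loud at time $\sigma$. By \eqref{eq:E}, some $y'\in A_{s'}^\sigma$ is at distance at least $R$ from it, and so $y'\notin B''_{s'}$. Thus $\sigma$ is exposed, with witnesses $B'',s',y'$. A centroid with clock below $w_{s'}^\sigma/\Lambda$ at time $\sigma$ differs from $s'$, and like $s'$ it had clock below $w/\Lambda$ at time $t$. There are at most $j-1$ of these. By induction $\Pr(E^c|F_\sigma)\ge p_0^j$.

Multiplying the probabilities in the three steps proves the claim.
\end{proof}

\subsection*{B.2\quad Approach to a level}
\begin{proof}[Proof of Lemma~\ref{lm:tight} for the flat rate]
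All clocks equal $1+t$, so we need only $\liminf tg^t<\infty$. Fix a level $v$, and let $v^+$ be the next larger level, or $\infty$ if there is none. If $\phi^t<v-2K_1/t$, then Lemma~\ref{lm:descent} gives $\Pr(\phi^\infty<v|F_t)\ge\frac12$. By L\'evy's law, on $\{\phi^\infty=v\}$ we eventually have $v-2K_1/t\le\phi^t<v^+$. Fix $t_1\ge1$ and let $\sigma$ be the first $t\ge t_1$ at which this fails. It suffices to prove the result on $\{\sigma=\infty\}$.

Put $\beta:=2c'p(n_0)>1$. From \eqref{eq:descent},
\[
\E[\phi^{t+1}|F_t]\le\phi^t-\frac{\beta g^t}{t_o+t+1}+\frac K{t^2}.
\]
For $t_1\le t<\sigma$, the level $\phi^t-g^t$ is at most $v$. Hence $Y_t:=(t_o+t)(\phi^t-v)$ satisfies
\[
\E[Y_{t+1}|F_t]\le Y_t+(\phi^t-v)-\beta g^t+K/t\le Y_t-(\beta-1)g^t+K/t.
\]
Since $|\phi^{t+1}-\phi^t|\le K/t$, the stopped process $Y_{t\wedge\sigma}$ is bounded below by a constant. Summing gives $\sum_{t_1\le t<N}\E[g^t;\sigma=\infty]=O(\log N)$. So $\liminf t\,\E[g^t;\sigma=\infty]<\infty$, and Fatou's lemma finishes the proof.
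\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tight} for the BBS rate]
Let $v=\phi^\infty$ and let $R$ be admissible. There are countably many possible pairs $(v,R)$, so almost sure statements hold for all of them at once. We use the martingales $Q_{xr}^t$ of Lemma~\ref{lm:counts}.

Call $r$ \emph{off} at time $t$ if it is active and $\mu(A_r^t)\ne c_r^\infty$. At large times, such a centroid has $\|e_r^t\|\ge R$ and is loud. Let $M_t$ count the times before $t$ at which some centroid is off. Lemma~\ref{lm:converge} and Kronecker's lemma give $M_t=o(t)$. Our main task is to improve this bound. Define
\[
H_t:=\sum_{i\ge t}\sum_r\frac{\one\{r\text{ off at }i\}}{w_r^i},\qquad
\nu_t:=\min\{w_r^i:i\ge t,\ r\text{ loud at }i\},\qquad
\epsilon_t:=\frac{\log t}t+\Big(\frac{M_t}t\Big)^2.
\]
By Lemma~\ref{lm:converge}, $\nu_t\to\infty$. If the minimum is over an empty set, then $\nu_t=\infty$ and the terms containing $\nu_t$ below are zero. All inequalities below hold for sufficiently large $t$.

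\emph{Step 1: a bound on $H_t$.} Apply Lemma~\ref{lm:descent} to centroid $r$ alone, starting at its $j$-th active time. Take $w=j/(3n)$, $z=2\log j$ and $I_r^i=\one\{r\text{ loud at }i,\ w_r^i\ge w\}$. By Borel--Cantelli, the resulting bound holds for all large $j$. By Lemma~\ref{lm:counts}, the clock at the $j$-th active time lies in $[j/(3n),mj]$ for large $j$. Use the bound at the first loud time of $r$ from $t$ on. This gives
\[
\sup_{t'\ge t}\sum_{t\le i<t'}\one\{r\text{ loud at }i\}(\zeta_r^i+q_r^i)\le K\frac{\log\nu_t}{\nu_t}.
\]
Quiet centroids have $\zeta_r^i\le0$, and off centroids have $q_r^i\ge1/(Kw_r^i)$. Summing \eqref{eq:descent} therefore yields
\begin{equation}\label{eq:H}
H_t\le K\Big(\phi^t-v+\frac{K\log\nu_t}{\nu_t}\Big).
\end{equation}

\emph{Step 2: a reference clustering.} Since $M_t=o(t)$, some clustering $A$ occurs at $t/(2k^n)$ or more times before $t$ at which no centroid is off. Its nonempty clusters have $\mu(A_r)=c_r^\infty$. For large $t$ it is one of the clusterings that occur infinitely often, so $\phi_A=\phi(C^\infty,A)=v$.

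If $A_r\neq\emptyset$, then $\ell_r^t$ and $w_r^t$ are at least $t/K$. For such $r$ and any $i\ge t$, identity \eqref{eq:position} with $z=c_r^\infty$ gives
\[
\|c_r^i-c_r^\infty\|\le K\Big(\sqrt{\frac{\log t}t}+\frac{M_t}t+H_t\Big).
\]
The three terms come from the martingales, the off times before $t$, and the off times in $[t,i)$. The last term is absent when $i=t$, so $\phi^t-v\le g(C^t,A)\le K\epsilon_t$. With \eqref{eq:H} we obtain
\begin{equation}\label{eq:ref}
H_t\le K\Big(\epsilon_t+\frac{\log\nu_t}{\nu_t}\Big),\qquad
\sup_{i\ge t}\phi(C^i,A)-v\le K\Big(\epsilon_t+\frac{\log^2\nu_t}{\nu_t^2}\Big).
\end{equation}

\emph{Step 3: $1/\nu_t\le K\epsilon_t$.} This is clear if $\nu_t\ge w_r^t$ for some $r$ with $A_r\ne\emptyset$. Otherwise, let centroid $s$ and time $i\ge t$ attain the minimum defining $\nu_t$. Every centroid whose clock at time $i$ is at most $\nu_t$, including $s$, has an empty cluster in $A$. As $s$ is loud, $A_s^i$ contains a point at distance at least $R$ from $c_s^i$. So (i) and (ii) of Definition~\ref{def:exposed} hold with $B=A$ and $\Lambda=1$. By Lemma~\ref{lm:escape}, (iii) fails, that is, $\phi(C^i,A)-v>1/\nu_t$. The claim follows from \eqref{eq:ref}, since $\log^2\nu_t/\nu_t^2=o(1/\nu_t)$.

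\emph{Step 4: conclusion.} By Step 3 and \eqref{eq:ref}, $H_t\le K\epsilon_t^{0.9}$. Using $M_t=o(t)$,
\[
M_{2t}-M_t\le(1+2mt)H_t\le t^{1/5}+K(M_t/t)^{0.8}M_t=t^{1/5}+o(1)M_t.
\]
Iterating along powers of two gives $M_t=O(t^{1/4})$.

Let $W_N:=\max_{x,r}\max_{t\le2N}|Q_{xr}^t|$. Doob's inequality gives $\E W_N^2\le KN$. By Fatou's lemma, there is almost surely a sequence of integers $N\to\infty$ along which $W_N=O(\sqrt N)$. For each large such $N$, some clustering occurs at $N/(2k^n)$ or more times in $[N,2N]$ at which no centroid is off. Let $t$ be the last of these times. Every centroid active at $t$ has clock at least $N/K$. By \eqref{eq:position}, it also has
\[
\|e_r^t\|=\|c_r^t-c_r^\infty\|\le K(W_N+M_{2N})/N=O(N^{-1/2}).
\]
Hence these times are $\Lambda$-tight for a common $\Lambda$.
\end{proof}

\subsection*{B.3\quad Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of (a)]
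Fix $v,R,\Lambda$. Let $\Omega'$ be the event that $\phi^\infty=v$, $R$ is admissible, and infinitely many times are $\Lambda$-tight. By Lemmas~\ref{lm:converge} and~\ref{lm:tight}, countably many such events cover almost all runs. On $\Omega'$, every large tight time has $\phi_{A^t}=v$.

Condition on $F_t$ at a large $\Lambda$-tight time $t$ with $\phi_{A^t}=v$. Put $A:=A^t$, and let $\sigma$ be the first later time with $A^\sigma\ne A$. Consider the run frozen at $t$. Let $\bar c_r:=\mu(A_r)$ if $A_r\neq\emptyset$, and $\bar c_r:=c_r^t$ otherwise. By Lemma~\ref{lm:descent}, the event
\[
U_z:=\Big\{\sup_{i\ge t}\tilde g^i\le L_z/t\Big\},\qquad L_z:=\Lambda+K_1\Lambda(1+z),
\]
has conditional probability at least $1-e^{-z}$. On $U_z$, each centroid of the frozen run stays within $\sqrt{L_z/t}$ of $\bar c_r$.

Let $\mathcal T$ be the set of triples $(y,r,s)$ with $y\in A_r$, $y\ne\mu(A_r)$ and $s\ne r$. With $\min\emptyset=\infty$, define the margin
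\[
\gamma_t:=\min_{(y,r,s)\in\mathcal T}\big(\|y-\bar c_s\|^2-\|y-\bar c_r\|^2\big).
\]

\emph{Step 1: the first change of clustering.} Fix $z$ and let $t$ be large. We show that on $U_z\cap\{\sigma<\infty\}$ some $(y,r,s)\in\mathcal T$ has $y\in A_s^\sigma$.

Some $x\in A_r$ lies in $A_s^\sigma$ with $s\ne r$. If $x\ne\mu(A_r)$, we are done. Suppose $x=\mu(A_r)$ and $A_r$ has points at other locations. Then $x$ is their mean, so by convexity of $V_r(C^\sigma)$ one of them has also left cluster $r$. The remaining case is that $A_r$ consists of copies of $x$. Then $c_r$ has moved only towards $x$, so $c_s$ must have moved, and $A_s\ne\emptyset$. Since $\|x-c_s^\sigma\|\le\|x-c_r^\sigma\|$, we get $\|x-\mu(A_s)\|\le2\sqrt{L_z/t}<\rho_0$. Thus $x=\mu(A_s)\in V_s(C^t)$, a contradiction.

For the triple found, $\|y-c_s^t\|\ge\|y-c_r^t\|$, and so $\|y-c_s^\sigma\|\ge\rho_0-3\sqrt{L_z/t}\ge R$. If also $\sigma\le2t$, then $w_s^\sigma\le3mt$. In that case $\sigma$ is $(v,R,3mL_z)$-exposed, with witnesses $A,s,y$. Indeed, (i) and (iii) follow from $U_z$, and (ii) holds because centroids with nonempty clusters in $A$ have clock at least $t/\Lambda$.

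\emph{Step 2: small margins.} Put $L:=5D\sqrt{L_1}$ and suppose $\gamma_t\le L/\sqrt t$. Take a minimizing triple $(y,r,s)$, and write $u_j:=\tilde c_j^{2t}-\bar c_j$. Then
\begin{equation}\label{eq:margin}
\|y-\tilde c_s^{2t}\|^2-\|y-\tilde c_r^{2t}\|^2\le\gamma_t+S+\|u_s\|^2,\qquad
S:=2\langle u_r,y-\bar c_r\rangle-2\langle u_s,y-\bar c_s\rangle.
\end{equation}
Condition further on the cluster of $A$ containing each draw made in $[t,2t)$. The draws are then independent and uniform in their clusters. If $A_j=\emptyset$, then $u_j=0$. Otherwise
\[
u_j=\lambda(c_j^t-\bar c_j)+\sum_i\lambda_i(x_i-\bar c_j),
\]
where $0\le\lambda\le1$ and the $x_i$ are the draws in $A_j$. For both learning rates, $1/(Kt)\le\lambda_i\le K/t$. So $S$ is a constant of size $O(t^{-1/2})$ plus at most $mt$ independent centred terms of size $O(1/t)$.

For $x$ uniform on $A_r$, the variance of $\langle x-\bar c_r,y-\bar c_r\rangle$ is at least $\rho_0^4/n$, because $x=y$ with probability at least $1/n$. With probability $1-o(1)$, at least $t/(2n)$ draws fall in $A_r$, and then $S$ has variance at least $1/(Kt)$. By the Berry--Esseen theorem there is $p_1>0$, independent of $t$ and of the history, such that for large $t$
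\[
\Pr\big(S\le-(L+1)/\sqrt t\ \big|\ F_t\big)\ge2p_1.
\]
Choose $z$ with $e^{-z}\le p_1$. With conditional probability at least $p_1$, both this event and $U_z$ occur. Then \eqref{eq:margin} is negative, which forces $\sigma\le2t$. By Step 1, $\sigma$ is exposed.

On $\Omega'$, Lemma~\ref{lm:escape} gives a $t_1$ after which no time is $(v,R,3mL_z)$-exposed. For each $t_1$, apply L\'evy's law to that event. It follows that, almost surely on $\Omega'$, only finitely many tight times have $\gamma_t\le L/\sqrt t$.

\emph{Step 3: large margins.} Suppose $\gamma_t>L/\sqrt t$. On $U_1$, for all $i\ge t$ and $(y,r,s)\in\mathcal T$,
\[
\|y-\tilde c_s^i\|^2-\|y-\tilde c_r^i\|^2\ge\gamma_t-4D\sqrt{L_1/t}>0.
\]
By Step 1, $\sigma=\infty$. Since $C^i$ converges and $\liminf g^i=0$, the limit is $\bar C=(\bar c_r)$.

No point $y\in A_r$ with $y\ne\mu(A_r)$ is tied in $\bar C$, since $\gamma_t>0$. A point $y=\mu(A_r)=\bar c_r$ is not tied either, because the $\bar c_j$ lie in the disjoint cells $V_j(C^t)$ and so are distinct. Thus $\bar C$ is a tie-free stationary point with clustering $A$.

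We have shown that, almost surely on $\Omega'$, the conclusion of (a) has conditional probability at least $\frac12$ at infinitely many times. By L\'evy's law it holds almost surely on $\Omega'$.
\end{proof}

\begin{proof}[Proof of (b)]
Freeze the run at time $s$. On $G$ we have $A^\infty=A^s$ and $\phi^t-\phi^\infty=\tilde g^t$ for $t\ge s$. By Lemma~\ref{lm:frozen}, $\E[t\tilde g^t\one_{G'}]\to\E[\Gamma(A^s)\one_{G'}]$ for every $G'\in\bigcup_iF_i$. Such events approximate $G$ arbitrarily well in probability, and $t\tilde g^t$ is bounded in $L^2$. Cauchy--Schwarz extends the limit to $G$.
\end{proof}

\section*{Appendix C: proofs of Theorems~\ref{thm:generic} and~\ref{thm:lower}}
\subsection*{C.1\quad Proof of Theorem~\ref{thm:generic}}
For $Y\subseteq X$ with $|Y|\ge2$, let $P_Y$ be the orthogonal projection onto the span of $Y-\mu(Y)$. These vectors sum to zero. By compactness there is $\theta>0$ such that, for all such $Y$ and all $z\in\mathbb R^d$,
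\begin{equation}\label{eq:theta}
\min_{y\in Y}\langle y-\mu(Y),z\rangle\le-\theta\|P_Yz\|.
\end{equation}
In this proof, $\rho$ and $\epsilon$ are positive constants and $L$ is an integer, chosen so that
\[
5\rho<\rho_0,\quad 8\rho\le\theta,\quad16D\rho<\gamma n^{-\kappa},\quad
nmD\epsilon\le\rho,\quad\epsilon<\frac{n^{-m}}{12m},\quad L>\max\{5,9\kappa\}.
\]
Let $W$ be a large integer. No constant below depends on $W$.

\paragraph{Step 1: a likely event.}
Call a centroid \emph{mature} when its clock is at least $W$. Fix an order on $X$. Call an active time of $r$ \emph{pure} if the whole batch consists of the first point of $A_r^t$. This has conditional probability $n^{-m}$. Consider three events.
\begin{enumerate}
\item[(E1)] $|Q_{xr}^t|\le\max\{\ell_r^t,W\}^{2/3}$ for all $x,r,t$.
\item[(E2)] $\sum_{t<t'}\sum_{r\text{ mature}}(\zeta_r^t+q_r^t)\le2K_1$ for all $t'$.
\item[(E3)] For all $r$ and $j\ge W$: if $r$ has at least $2j$ active times, then at least $jn^{-m}/2$ of those numbered $j+1,\dots,2j$ are pure.
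\end{enumerate}
Lemma~\ref{lm:counts}, Lemma~\ref{lm:descent} with $w=z=W$, and Azuma's inequality show that all three hold with probability at least $1-\exp(-W^{1/4})$. From now on we assume them and argue deterministically.

By (E1) and \eqref{eq:count}, $w_r^t\ge\ell_r^t/(2n)$ whenever $\ell_r^t\ge W$. Define the weighted average of past cluster means,
\[
\bar\mu_r^t:=\sum_{i<t}n_r^i\mu(A_r^i)\Big/\sum_{i<t}n_r^i.
\]
For mature $r$, identity \eqref{eq:position} with $z=\bar\mu_r^t$ gives
\begin{equation}\label{eq:track}
\|c_r^t-\bar\mu_r^t\|\le K\max\{\ell_r^t,W\}^{-1/3}\le\rho.
\end{equation}
At an active time, $\bar\mu_r$ moves towards $\mu(A_r^t)$ by a fraction at most $nm/w_r^t$ of the distance.

\paragraph{Step 2: a bounded budget.}
Let $\psi^t$ be the $k$-means cost of the mature centroids alone, or $nD^2$ if there are none. If all active centroids are mature, then $\psi^t=\phi^t$ and
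\[
\psi^{t+1}\le\psi^t+\sum_{r\text{ mature}}\zeta_r^t.
\]
There are at most $KW$ other times. At each of them the same inequality holds up to an error $K/W$, because mature centroids move by at most $K/W$ and a newly mature centroid cannot increase $\psi$. So the partial sums of $\sum_{r\text{ mature}}\zeta_r^t$ are at least $-K$. By (E2), $\sum_t\sum_{r\text{ mature}}q_r^t\le K$.

Say that $r$ is \emph{charged} $1/w_r^t$ at time $t$ if it is mature and $\|e_r^t\|>\rho$. We have shown that the total charge of the run is at most a constant $K_2$.

\paragraph{Step 3: choosing a window.}
Let $j_0:=\lceil K_2/\epsilon\rceil$. Consider the windows $[W^{L^j},W^{L^{j+1}})$ for $0\le j<(k+1)j_0$. Some stretch of $k+1$ consecutive windows has total charge at most $\epsilon$.

Centroid $r$ becomes \emph{anchored} at the first time $t$ in this stretch at which it is mature, active and uncharged. Its \emph{anchor} is $\mu:=\mu(A_r^t)$. For the rest of the stretch,
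\[
\|\bar\mu_r-\mu\|\le3\rho\qquad\text{and}\qquad\|c_r-\mu\|\le4\rho.
\]
This follows by induction from \eqref{eq:track}. Initially $\|\bar\mu_r-\mu\|\le2\rho$. At an uncharged active time, the cluster mean is within $5\rho$ of $\mu$ and hence equals $\mu$, so $\|\bar\mu_r-\mu\|$ does not increase. The charged times add at most $nmD\epsilon\le\rho$ in total.

One window $[\tau,\tau^L)$ of the stretch contains no anchoring time. We now work in this window, and ``anchored'' means anchored before $\tau$. An unanchored centroid is charged at each of its mature active times in the window. Once it is mature, its clock therefore grows by a factor at most $e^{m\epsilon}$ there. Since $\tau\ge W$, it has $\ell_r^{\tau^L}\le K\tau$.

Let $Y_\mu$ be the set of data points whose nearest anchor is $\mu$. By (G2), the squared distances from a data point to two different anchors differ by more than $16D\rho$. Hence, throughout the window, a centroid with anchor $\mu$ has its cluster inside $Y_\mu$. At all but $K\tau$ times of the window, the clusters of these centroids partition $Y_\mu$.

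If $Y_\mu\ne\emptyset$, then $\mu(Y_\mu)=\mu$. Otherwise one of these centroids would be charged at each such time $t$, and the charges, each at least $1/(1+mt)$, would sum to more than $\epsilon$. By (G1), a centroid with anchor $\mu$ is therefore charged whenever its cluster is a nonempty proper subset of $Y_\mu$.

\paragraph{Step 4: one centroid per anchor.}
Call $r$ \emph{busy} if $\ell_r^{\tau^L}>3\tau^3$. A busy centroid is anchored, and its anchor has $Y_\mu\ne\emptyset$. Conversely, each such anchor has a busy centroid, because $L>3$. We show that it has only one.

If $Y_\mu=\{x\}$, then among the centroids with anchor $\mu$ only the one that $x$ prefers can be active. It moves only towards $x$ while the others stay fixed, so it remains preferred.

Let $Y:=Y_\mu$ have at least two points, and write $P:=P_Y$. Suppose $r\ne s$ are both busy with anchor $\mu$. Label them so that $r$ reaches its $\tau^3$-th active time no later than $s$ does. Consider the active times of $s$ numbered $\tau^3+1,\dots,2\tau^3+1$. They lie in the window, and at these times $N_r,N_s\ge\tau^3/K$ and $w_s\le3m\tau^3$. Every point that $r$ or $s$ has received since time $\tau$ lies in $Y$. Hence
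\[
\|(I-P)(c_r-\mu)\|+\|(I-P)(c_s-\mu)\|\le K\tau^{-2}.
\]
Put $z:=c_s-c_r$. If the cluster of $s$ is all of $Y$, then every $y\in Y$ satisfies
\[
2\langle y-\mu,z\rangle\ge\|c_s-\mu\|^2-\|c_r-\mu\|^2\ge-8\rho\|Pz\|-K\tau^{-4}.
\]
By \eqref{eq:theta} and $8\rho\le\theta$, this implies
\begin{equation}\label{eq:twin}
\|Pz\|\le K\tau^{-4}.
\end{equation}

Now take a pure time $t$ of $s$ among those numbered $\tau^3+1,\dots,2\tau^3$, with drawn point $y$. If $A_s^t\ne Y$, then $s$ is charged at $t$. If $A_s^t=Y$, then \eqref{eq:twin} holds at $t$. By (G1), $y\ne\mu$, so the update changes $Pz$ by at least $(\rho_0-4\rho)/(3m\tau^3)$. For large $W$, \eqref{eq:twin} then fails at $t+1$. The cluster $A_s^{t+1}$ still contains $y$ but is not $Y$, so $s$ is charged at $t+1$.

By (E3), $s$ is charged at least $\tau^3n^{-m}/4$ times, each time by at least $1/(3m\tau^3)$. The total exceeds $\epsilon$, a contradiction.

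\paragraph{Step 5: the clustering is final.}
Let $A$ assign each nonempty $Y_\mu$ to its busy centroid. Then $A^t=A$ at all but $K\tau^3$ times before $\tau^L$. Choose $t_*\in[\tau^L/2,\tau^L)$ with $A^{t_*}=A$. We show by induction that $A^t=A$ for all $t\ge t_*$.

Let $t\ge t_*$ and suppose $A^i=A$ for $t_*\le i<t$. By \eqref{eq:track}, each busy centroid satisfies
\[
\|c_r^t-\mu(A_r)\|\le K(\tau^3/t+t^{-1/3})\le K\tau^{-L/3}.
\]
So a point $x\in A_r$ is strictly closer to $c_r^t$ than to any other busy centroid.

A centroid $c_s$ that is not busy has not moved since $t_*$. It is a seed or an average of at most $3m\tau^3$ data points. It differs from $\mu(A_r)$, since the two lie in different cells of $C^{t_*}$. By (G2),
\[
\big|\|x-c_s\|^2-\|x-\mu(A_r)\|^2\big|\ge\gamma(3m\tau^3)^{-\kappa}.
\]
As $L>9\kappa$, replacing $\mu(A_r)$ by $c_r^t$ or by $c_r^{t_*}$ does not change the sign of this difference. At time $t_*$ the point $x$ is assigned to $r$, so the sign is positive. Hence $A^t=A$.

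\paragraph{Step 6: conclusion.}
We have proved that $\Pr\big(T>W^{L^{(k+1)j_0}}\big)\le\exp(-W^{1/4})$ for all large $W$. This gives the tail bound.

Now freeze the run at $s:=\lfloor t^{1/4}\rfloor$. On $\{T\le s\}$ we have $\phi^t-\phi^\infty=\tilde g^t\ge0$ and $A^s=A^\infty$. The complement has probability $o(1/t)$, and all quantities are bounded. Lemma~\ref{lm:frozen} completes the proof. \qed

\subsection*{C.2\quad Proof of Theorem~\ref{thm:lower}}
\paragraph{The instance.}
Fix $J\ge2$, and let $x_0,\dots,x_J$ be the standard basis of $\mathbb R^{J+1}$. The dataset has $q:=10J$ copies of $x_0$ and one copy of each other basis vector, so $n=11J$. Let $\mu_j:=(qx_0+x_1+\dots+x_j)/(q+j)$. For $1\le l\le j\le J$,
\[
\|x_l-\mu_j\|^2=f(j):=1+\frac{q^2-2q-j}{(q+j)^2}.
\]
The function $f$ is strictly decreasing, with values in $(\frac32,2)$. There are $J+1$ centroids, indexed from $0$. The seeds are $c_0^0:=x_1$ and $c_j^0:=(1+\sqrt{f(j)})\,x_j$ for $j\ge1$.

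Centroid $0$ stays in the simplex, so it is within $\sqrt2$ of every data point, and it wins ties. It follows inductively that centroid $j\ge1$ can receive only $x_j$. It first does so when $x_j$ is drawn while $\|x_j-c_0\|^2>f(j)$. It then jumps to $x_j$ and keeps that point forever. We say that $x_j$ is \emph{captured}.

Suppose the set $I\subseteq\{1,\dots,J\}$ of indices that are never captured is nonempty, and let $j=\max I$. By Theorem~\ref{thm:main}, the final cluster of centroid $0$ consists of these points and the copies of $x_0$. So $\|x_j-c_0^\infty\|^2=f(|I|)\ge f(j)=\|x_j-c_j^\infty\|^2$. This is impossible, because $c_0^\infty$ must be the unique nearest centroid of $x_j$. Hence $\phi^\infty=0$ almost surely. On the other hand, while $x_1$ is uncaptured,
\[
\phi^t\ge\|x_0-c_0^t\|^2+\min\{\|x_1-c_0^t\|^2,f(1)\}\ge1.
\]

\paragraph{The first capture can be late.}
We show that there is $\beta>0$, independent of $J$, with
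\begin{equation}\label{eq:persist}
\Pr(\text{no capture in the first }s\text{ draws})\ge s^{-\beta}/K.
\end{equation}
Let $y_1,y_2,\dots$ be the draws. Put $Z_t:=\sum_{i\le t}(y_i-\mu_J)$ and $S_t:=\langle Z_t,x_J-\mu_J\rangle$. The centred random walk $S_t$ has step variance $\sigma^2>0$. Before the first capture, $c_0^t=\mu_J+Z_t/t$, and
\begin{equation}\label{eq:walk}
\|x_J-c_0^t\|^2-f(J)=-2S_t/t+\|Z_t\|^2/t^2.
\end{equation}

Fix a large power of two $t_1$, and let $N:=\lceil t_1/n+t_1^{0.55}\rceil$. Prescribe the first $t_1$ draws as follows: first $x_1,x_0,x_2,\dots,x_J$, then $N-1$ rounds of $x_1,\dots,x_J$, and then only $x_0$. From the second draw to the end of the rounds, all coordinates of $c_0$ are at most $\frac12$, so $\|x_l-c_0\|^2\le\frac32$ for all $l$. Thus no capture occurs. Also $Z_{t_1}=(N-t_1/n)(x_1+\dots+x_J-Jx_0)$. For large $t_1$ this gives $S_{t_1}\ge\sigma\sqrt{t_1}$ and $\|Z_{t_1}\|\le t_1^{0.6}$.

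For each $u\in\{t_1,2t_1,4t_1,\dots\}$ with $u<s$, require that
\[
\min_{u\le t\le2u}(S_t-S_u)\ge-\frac{\sigma\sqrt u}2,\qquad
S_{2u}-S_u\ge\sigma\sqrt u,\qquad
\max_{u\le t\le2u}\|Z_t-Z_u\|\le u^{0.6}.
\]
These events are independent of each other and of the first $t_1$ draws. By Donsker's theorem their probabilities tend, as $u\to\infty$, to a positive limit that does not depend on $J$. For large $t_1$, each probability is therefore at least an absolute constant $2^{-\beta}$.

If all these events hold, then $S_t\ge\sigma\sqrt t/3$ and $\|Z_t\|\le4t^{0.6}$ for $t_1\le t\le s$. For large $t_1$, \eqref{eq:walk} is then negative, and $\|x_l-c_0^t\|^2\le f(J)+Kt^{-0.4}<f(l)$ for $1\le l<J$. So there is no capture, and \eqref{eq:persist} follows.

\paragraph{Each capture delays the next.}
Suppose there is no capture in the first $s$ draws. Suppose also that, for all $t\ge s$, the number of draws of each $x_l$ up to time $t$ is within $t^{0.6}$ of its expectation. By \eqref{eq:persist} and Hoeffding's inequality, both hold with probability at least $s^{-\beta}/K$ for large $s$.

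Assume that by time $t\ge s$ exactly $x_J,\dots,x_{j+1}$ have been captured, at times $\tau_J<\dots<\tau_{j+1}$, and put $\tau_{J+1}:=0$. Up to errors $O(t^{0.6})$, centroid $0$ has received $qt/n$ copies of $x_0$, $t/n$ copies of $x_l$ for $1\le l\le j$, and $\tau_l/n$ copies of $x_l$ for $l>j$. Split these counts according to the intervals between captures. This shows that $c_0^t$ is within $Kt^{-0.4}$ of a convex combination of $\mu_j,\dots,\mu_J$ in which $\mu_{j+1},\dots,\mu_J$ have total weight at least $\tau_{j+1}/t$.

Let $\Delta:=\min_i(f(i)-f(i+1))>0$. By convexity of the squared distance,
\[
\|x_l-c_0^t\|^2\le f(j)-\Delta\,\tau_{j+1}/t+Kt^{-0.4}\qquad(1\le l\le j).
\]
For large $s$ and $l<j$, the right side is below $f(l)$. So the next point captured is $x_j$. If $j<J$, the right side is below $f(j)$ as long as $t\le\tau_{j+1}^{3/2}$. So $\tau_j>\tau_{j+1}^{3/2}$.

By induction $\tau_1>s^{(3/2)^{J-1}}$. Hence $\E\phi^t\ge t^{-\beta(2/3)^{J-1}}/K$ for all large $t$. It remains to choose $J$ with $\beta(2/3)^{J-1}<\epsilon$. \qed

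\section*{Appendix D: technical lemmas}
For each of the $n$ members $x$ of $X$, define
\[
Q_{xr}^t:=\#\{\text{draws of $x$ given to centroid $r$ before time $t$}\}-\frac mn\,\#\{i<t:x\in A_r^i\}.
\]

\begin{lm}\label{lm:counts}
For the BBS rate and every $z\in\mathbb R^d$,
\begin{align}
N_r^t&=\frac mn\sum_{i<t}n_r^i+\sum_xQ_{xr}^t,\label{eq:count}\\
N_r^t(c_r^t-z)&=\frac mn\sum_{i<t}n_r^i\big(\mu(A_r^i)-z\big)+\sum_xQ_{xr}^t(x-z),\label{eq:position}
\end{align}
where terms with $n_r^i=0$ are omitted. For $j\ge1$ and $u>0$,
\[
\Pr\big(\exists t:\ \ell_r^t=j,\ |Q_{xr}^t|\ge u\big)\le2e^{-u^2/(2m^2j)}.
\]
Almost surely, if $r$ is active infinitely often, then for all large $t$ we have $\max_x|Q_{xr}^t|\le K\sqrt{\ell_r^t\log\ell_r^t}$ and $\ell_r^t/(2n)\le w_r^t\le1+m\ell_r^t$.
\end{lm}
\begin{proof}
The identities hold because $N_r^tc_r^t$ is the sum of the points given to $r$. The process $Q_{xr}^t$ is a martingale. Its increments are bounded by $m$ and vanish unless $r$ is active. Index it by the active times of $r$, keeping it constant after the last one if there is a last one. Azuma's inequality then gives the tail bound. The final claims follow from Borel--Cantelli and \eqref{eq:count}.
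\end{proof}

\begin{lm}\label{lm:frozen}
In the setting of Theorem~\ref{thm:main}, freeze the run at time $s$. For fixed $s'\ge s$, we have $t\,\E[\tilde g^t|F_{s'}]\to\Gamma(A^s)$ and $\sup_t\E(t\tilde g^t)^2<\infty$. For the BBS rate, $t\,\E[\tilde g^t|F_s]-\Gamma(A^s)\to0$ uniformly over $s\le t^{1/4}$ and over all histories.
\end{lm}
\begin{proof}
Fix a nonempty cluster $A_r^s$ of size $n_r$, and let $u_t:=\tilde c_r^t-\mu(A_r^s)$. Condition on $F_{s'}$, which is a finite $\sigma$-field.

\emph{BBS rate.} Write $N:=N_r^t$ and $N':=N_r^{s'}\le ms'$ for the counts of the frozen run. Given $N\ge1$, the vector $Nu_t$ equals $N'u_{s'}$ plus $N-N'$ independent, centred, bounded vectors. Hence
\[
\E[\|u_t\|^2\mid N]=\frac{\|N'u_{s'}\|^2+(N-N')\sigma_r^2}{N^2},\qquad
\E[\|u_t\|^4\mid N]\le K\,\frac{(s')^4+N^2}{N^4}.
\]
The variable $N-N'$ is binomial with parameters $m(t-s')$ and $n_r/n$. If $s'\le t^{1/4}$, then $N=mtn_r/n+O(t^{2/3})$ outside an event of probability $o(t^{-2})$. Therefore $t\,n_r\E\|u_t\|^2\to n\sigma_r^2/m$ and $\E\|u_t\|^4=O(t^{-2})$, uniformly as claimed.

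\emph{Flat rate.} Write $\eta:=c'/(t_o+t+1)$, $p:=p(n_r)$ and $\pi:=\pi(n_r)$. Expanding the update gives
\begin{align*}
\E\|u_{t+1}\|^2&=(1-2\eta p+\eta^2p)\,\E\|u_t\|^2+\eta^2\pi\sigma_r^2,\\
\E\|u_{t+1}\|^4&\le(1-4\eta p)\,\E\|u_t\|^4+K\eta^2\,\E\|u_t\|^2+K\eta^4.
\end{align*}
We use Chung's lemma \cite{chung}: if $V_t\ge0$ and $V_{t+1}=(1-\frac{\lambda+o(1)}t)V_t+\frac{\omega+o(1)}{t^{j+1}}$ with $\lambda>j>0$ and $\omega\ge0$, then $t^jV_t\to\omega/(\lambda-j)$. With an inequality in place of the equality, this value bounds the upper limit. By (F), $2c'p>1$. The first recursion therefore gives $t\,\E\|u_t\|^2\to(c')^2\pi\sigma_r^2/(2c'p-1)$, and the second then gives $\E\|u_t\|^4=O(t^{-2})$.

In both cases, summing over clusters proves the lemma.
\end{proof}

\begin{lm}\label{lm:ae}
If the seeds are fixed independently of $X$, or are averages of finitely many data points, then (G1) and (G2) hold for Lebesgue-almost every $X\in(\mathbb R^d)^n$.
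\end{lm}
\begin{proof}
(G1) fails only on finitely many proper linear subspaces. For (G2), restrict $X=(x_1,\dots,x_n)$ to a fixed cube. Let $x$ be a data point, $\mu$ a subset mean, and $c$ an average of $N$ data points, all specified by indices. Write $x-\mu=\sum_j\alpha_jx_j$ and $x-c=\sum_j\beta_jx_j$.

If $\alpha=\beta$, then $c=\mu$ and there is nothing to prove. If $\alpha=-\beta$, then the weight vectors of $\mu$ and $c$ average to the point mass at $x$, and again $c=\mu$. Otherwise some $\alpha_j\alpha_l-\beta_j\beta_l$ is nonzero. The quadratic polynomial $\|x-\mu\|^2-\|x-c\|^2$ then has a coefficient of absolute value at least $(nN)^{-2}$.

We use the following consequence of \cite{CW}. If a quadratic polynomial has a coefficient of absolute value at least $\lambda$, then the subset of a fixed cube on which its absolute value is at most $u$ has measure at most $K(u/\lambda)^{1/2}$. For each $N$ there are at most $K(N+1)^n$ polynomials to consider. Take $u=N^{-\kappa}$ with $\kappa=2n+6$. The measures are then summable over $N$. By Borel--Cantelli, almost every $X$ violates the bound $N^{-\kappa}$ for only finitely many polynomials. For almost every $X$ none of the polynomials vanishes, so a suitable $\gamma>0$ exists.

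Seeds that are averages of data points are covered after decreasing $\gamma$. A fixed seed $c$ adds finitely many polynomials $\|x-\mu\|^2-\|x-c\|^2$. None is identically zero, because translating $X$ changes only the second term. Hence none vanishes at almost every $X$, and we decrease $\gamma$ once more.
\end{proof}

\end{document}
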